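# Shapes of Bottleneck Problems: A Reflection Law for Information Bottleneck and Privacy Funnel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information bottleneck (IB) and the privacy funnel (PF) of a joint distribution form the two boundaries of one planar convex set. We ask which convex sets arise in this way. We first show that the boundaries constrain each other: for every finite joint distribution, $\mathsf{IB}(R)+\mathsf{PF}(H(X)-R-8\text{ bits})\le I(X;Y)$. The proof constructs, for each representation of $X$, a complementary representation with a constant information loss. A complement required to be independent of the original representation is known to incur an unbounded loss.

We then show that this reflection law is the only new constraint. After both axes are normalized, it characterizes exactly the shapes that occur as $H(X)\to\infty$. Without normalization, it characterizes all such sets to within one bit.

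## I. Introduction

Let $(X,Y)\sim P_{XY}$, and let $T$ be a randomized function of $X$, so that $Y-X-T$ is a Markov chain. The *information bottleneck* [2] seeks a short description of $X$ that predicts $Y$ well. The *privacy funnel* [3] seeks a detailed description of $X$ that hides $Y$. Their values are

$$\mathsf{IB}(R):=\max_{I(X;T)\le R}I(Y;T),\qquad \mathsf{PF}(r):=\min_{I(X;T)\ge r}I(Y;T).$$

Asoodeh and Calmon [1] study them together, as the upper and lower boundaries of the compact convex set

$$\mathcal M(P_{XY}):=\{(I(X;T),I(Y;T)):\ Y-X-T\}.$$

This set contains $(0,0)$ and $(H(X),I(X;Y))$. We call the segment between these points the *chord*. By [1, Theorem 1], each $(a,b)\in\mathcal M$ satisfies

$$0\le b\le I(X;Y),\qquad 0\le a-b\le H(X|Y).\tag{1}$$

Most work starts from a distribution and computes one of the boundaries. We consider the inverse question: *which convex sets are of the form $\mathcal M(P_{XY})$?* In particular, can any IB curve be paired with any PF curve that has the same endpoints?

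It cannot. Reflect the IB curve through the midpoint of the chord. Up to a universal constant, the PF curve lies below the reflected curve, and nothing further is required of it. Our contributions are as follows.

- We prove the *reflection law* (Theorem 1). For every $T$ there is a $Z$ that retains all but eight bits of $H(X|T)$ and leaks at most $I(X;Y|T)$ about $Y$. Alternatively, one can lose one bit in each coordinate.
- We show that $Z$ can be chosen without knowing $Y$ (Corollary 1). The same $Z$ satisfies reflection laws for a family of $f$-informations and for the minimum mean-squared error.
- We prove the converse. Every polygon on a suitable grid that obeys (1) and the exact reflection law equals some $\mathcal M(P_{XY})$ (Proposition 1). This determines all normalized limit shapes (Theorem 2), and all unnormalized shapes to within one bit (Theorem 3).

### A. Related Work

The convex-geometric approach goes back to Witsenhausen and Wyner [4] and was developed for both boundaries in [5], [1]. Three-dimensional regions that determine $\mathcal M$ are studied in [6], [7]. Some extreme cases are understood. The IB curve for $Y$ a function of $X$ is given in [8], and [9] characterizes when $\mathsf{PF}(H(X|Y))=0$. The possible shapes of a single curve, the Kolmogorov structure function, were determined in [10]. We know of no earlier description of the possible pairs $(\mathsf{IB},\mathsf{PF})$.

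The closest result to Theorem 1 is the strong functional representation lemma of Li and El Gamal [11], which builds on [12]. It gives a $Z$ independent of $T$ with

$$H(X|Z)\le I(X;T)+\log(I(X;T)+1)+O(1).$$

Independence yields $I(Y;Z)\le I(Y;Z|T)\le I(X;Y|T)$, so the lemma implies a reflection law with a shift of order $\log R$. Li improved the additive constant [13] and then found its asymptotically optimal value [14]. The logarithm itself is unavoidable [11], [14]. For moderate $R$ these shifts are below eight bits, but they grow without bound. We obtain a bounded shift by giving up independence while keeping the leakage inequality exact.

Our proofs use several standard ideas: the independent table behind the functional representation lemma, the Jensen step of channel resolvability [15], a Vitali-type greedy selection, the chain-rule proof of Shearer's lemma [16], and the coset coding of Ozarow and Wyner [17].

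### B. Notation

Alphabets are finite unless stated otherwise, and letters of probability zero are discarded. Logarithms are natural, so one bit is $\log 2$. We write $\imath(x;y):=\log\frac{P_{Y|X}(y|x)}{P_Y(y)}$, $a_+:=\max\{a,0\}$ and $[n]:=\{1,\dots,n\}$. The binary entropy function is $h_{\mathsf b}$, and $\mathcal P(\mathcal X)$ is the set of distributions on $\mathcal X$. We set $\mathsf{PF}(r)=0$ for $r\le0$. Limits of sets are in the Hausdorff distance induced by the $\ell_\infty$ norm.

## II. The Reflection Law

A representation $T$ leaves behind $H(X|T)$ of the information in $X$, and $I(X;Y|T)=I(X;Y)-I(Y;T)$ of the information about $Y$. This section shows that a second representation can collect almost all of the former while revealing no more than the latter. The proofs are in Appendix A.

### A. Complementary Representations

**Theorem 1 (Reflection law).** *Let $Y-X-T$.*

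*(a) There is a $Z$ with $Y-X-Z$ such that*
$$I(X;Z)\ge H(X|T)-8\log2,\qquad I(Y;Z)\le I(X;Y|T).$$

*(b) There is a $Z$ with $Y-X-Z$ such that*
$$I(X;Z)\ge H(X|T)-\log2,\qquad I(Y;Z)\le I(X;Y|T)+\log 2.$$

*Consequently, for $0\le R\le H(X)$,*
$$\mathsf{IB}(R)+\mathsf{PF}\big(H(X)-R-8\log2\big)\le I(X;Y),\tag{2}$$
$$\mathsf{IB}(R)+\mathsf{PF}\big(H(X)-R-\log2\big)\le I(X;Y)+\log2.\tag{3}$$

Inequality (2) has no error in the $Y$ coordinate, so it remains informative however small $I(X;Y)$ is. If a summary of rate $R$ misses only $\varepsilon$ of the information about $Y$, then $H(X)-R-8\log 2$ can be disclosed about $X$ with leakage at most $\varepsilon$. In the other direction, if $\mathsf{PF}$ is the chord, then

$$\mathsf{IB}(R)\le (R+8\log 2)\,\frac{I(X;Y)}{H(X)},$$

and $\mathsf{IB}$ is nearly the chord as well.

The mechanism is explicit. We split the probability mass of $X$ into cells, using $T$ to set their sizes and to decide which letters may share a cell. We then release a table with one letter per cell. The cell of $X$ displays $X$, and every other cell displays an independent sample from that cell.

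*Example 1 (A shift is necessary).* Let $X$ be a fair bit, and let $P_{Y|X}$ be a binary symmetric channel with crossover probability $\delta$. Mr. Gerber's Lemma [1] gives $\mathsf{PF}(r)=rI(X;Y)/\log2$. For $R=\log2-h_{\mathsf b}(\alpha)$, Mrs. Gerber's Lemma gives $\mathsf{IB}(R)=\log 2-h_{\mathsf b}(\alpha+\delta-2\alpha\delta)$. Hence $\mathsf{IB}(R)/I(X;Y)\to(1-2\alpha)^2$ as $\delta\to\frac12$. If (2) holds with a shift $c$ in place of $8\log2$, then

$$c\ge h_{\mathsf b}(\alpha)-4\alpha(1-\alpha)\log2 .$$

Taking $\alpha=0.1$ shows that $c$ must exceed $0.1$ bit.

### B. One Complement for All Targets

The construction for Theorem 1(a) depends on $Y$, but this dependence can be removed. Recall from [1] the $f$-information $I_f(Y;T):=D_f(P_{YT}\|P_YP_T)$ and the functions $f_\alpha(t):=(t^\alpha-1)/(\alpha-1)$. Put $f_1(t):=t\log t$, so that $I_{f_1}$ is mutual information.

**Corollary 1.** *For every $P_{XT}$ there is a channel $P_{Z|X}$, with outputs in $\mathcal P(\mathcal X)$, such that $I(X;Z)\ge H(X|T)-8\log2$ and*
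$$I_{f_\alpha}(Y;T)+I_{f_\alpha}(Y;Z)\le I_{f_\alpha}(Y;X)\tag{4}$$
*for every channel $P_{Y|X}$ and every $\alpha\in[1,2]$. Moreover, every $g:\mathcal X\to\mathbb R$ satisfies*
$$\mathsf{mmse}(g(X)|T)+\mathsf{mmse}(g(X)|Z)\ge\mathsf{var}(g(X)).\tag{5}$$

Thus every feature of $X$ that can be estimated well from $T$ is well hidden by $Z$.

## III. The Possible Shapes of $\mathcal M$

We now show that the reflection law and (1) are the only restrictions on $\mathcal M$. The proofs are in Appendix B.

**Definition 1.** A *region with corner* $(h,m)$, where $h>0$, is a compact convex set $\mathcal K\subset[0,h]\times[0,m]$ that contains $(0,0)$ and $(h,m)$. Let $u$ and $\ell$ be its upper and lower boundaries. The region is *bottom-heavy* if

$$u(a)+\ell(h-a)\le m\qquad\text{for all }a\in[0,h].\tag{6}$$

It is *admissible* if, in addition, $0\le a-b\le h-m$ for all $(a,b)\in\mathcal K$.

### A. Correlated Erasures

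Let $q\ge n$ be a prime power and put $L:=\log q$. Let $X=(X_1,\dots,X_n)$ be uniform on $\mathbb F_q^n$. Let $S$ be a random subset of $[n]$, independent of $X$, and set $Y=(S,X_S)$. Define

$$p_j:=\Pr(j\in S),\qquad s_j:=\Pr(|S|\ge j),$$

with the coordinates ordered so that $p_1\ge\dots\ge p_n$.

**Lemma 1.** *For this source and $k\in[n]$, both curves are linear on $[(k-1)L,kL]$. On this interval, $\mathsf{IB}$ has slope $p_k$ and $\mathsf{PF}$ has slope $s_{n-k+1}$.*

So $\mathsf{IB}$ depends only on how often each coordinate is revealed, and $\mathsf{PF}$ only on how many are revealed. Condition (6) says that $s$ majorizes $p$. This is also the condition for a random set with these statistics to exist, which leads to the next result.

**Proposition 1.** *Let $q\ge n$ be a prime power. Every admissible region with $h=n\log q$, whose boundaries are linear between consecutive multiples of $\log q$, equals $\mathcal M(P_{XY})$ for some $P_{XY}$.*

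*Example 2.* Take $n=2$. The following sources all have corner $(2L,L)$.

| $Y$ reveals | $\mathsf{IB}(a)$ | $\mathsf{PF}(a)$ |
|---|---|---|
| both coordinates or neither, with equal probability | $a/2$ | $a/2$ |
| one uniformly chosen coordinate | $a/2$ | $(a-L)_+$ |
| the first coordinate | $\min\{a,L\}$ | $(a-L)_+$ |

The three regions are the chord, the lower half of the parallelogram (1), and the whole parallelogram. For $L>8\log2$, inequality (2) shows that no distribution produces the upper half.

### B. Characterization

When $I(X;Y)>0$, define the normalized region

$$\mathcal N(P_{XY}):=\Big\{\Big(\frac a{H(X)},\frac b{I(X;Y)}\Big):(a,b)\in\mathcal M(P_{XY})\Big\}.$$

**Theorem 2 (Limit shapes).** *A compact set is the limit of $\mathcal N(P_{XY})$ along a sequence of distributions with $H(X)\to\infty$ if and only if it is a bottom-heavy region with corner $(1,1)$.*

No growth condition is placed on $I(X;Y)$. Any shift of size $o(H(X))$ in (2) would suffice for Theorem 2. The constant shifts give the following nonasymptotic statement.

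**Theorem 3 (Shapes to within one bit).**

*(a) Every admissible region is a limit of sets $\mathcal M(P_{XY})$, without rescaling.*

*(b) If $H(X)>0$, then $\mathcal M=\mathcal M(P_{XY})$ is contained in an admissible region $\mathcal K$, with the same corner and the same upper boundary, such that*
$$\mathcal K\subset\mathcal M+[-\log2,\log2]^2\qquad\text{and}\qquad \mathcal K\subset\mathcal M+\big([0,8\log2]\times\{0\}\big).$$

Theorem 3 describes what the IB curve says about the PF curve. With the stated accuracy, $\mathsf{PF}$ can be any convex function lying between $(r-H(X|Y))_+$ and $I(X;Y)-\mathsf{IB}(H(X)-r)$, and it must be such a function.

## IV. Summary and Concluding Remarks

We showed that IB and PF are linked by a reflection law whose error does not depend on the distribution or the alphabets. Correlated erasures show that, beyond convexity and (1), no other constraint survives at scales larger than one bit.

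Two questions remain. The best shift in (2) lies between $0.1$ and $8$ bits, and we have not determined it. Also, our results do not describe the exact closure of the family of sets $\mathcal M$. By Example 1, it contains sets that are not bottom-heavy.

## Appendix A: Proofs from Section II

We need three lemmas. For a letter $x$, let $\phi_x:=\big(\sqrt{P_{Y|X}(y|x)}\big)_{y\in\mathcal Y}$, and let $\|\cdot\|$ be the Euclidean norm. The first lemma analyzes the released table, with $W$ denoting the cell of $X$.

**Lemma 2.** *Let $Y-X-W$. There is a $Z$ with $Y-X-Z$ and $H(X|Z)\le H(W)$ such that, for every $\tau\ge0$,*
$$I(Y;Z)\le \mathbb E\log\Big(1+\big(P_W(W)e^{\imath(X;Y)}-\tau\big)_+\Big)+4\tau\,\mathbb E\big\|\phi_X-\mathbb E[\phi_X|W]\big\|^2.\tag{7}$$

*Proof.* Define $Z=(Z_w)_w$ by setting $Z_W=X$ and drawing $Z_w\sim P_{X|W=w}$ independently for $w\ne W$. Then $Y-X-(W,Z)$. The table $Z$ is independent of $W$ and has law $\prod_wP_{X|W=w}$. Since $X=Z_W$, we have $H(X|Z)\le H(W)$ and

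$$P_{Y|Z}(y|z)=\sum_wP_W(w)P_{Y|X}(y|z_w).$$

Fix $y$, and put $\xi_w:=P_W(w)P_{Y|X}(y|Z_w)/P_Y(y)$. These variables are independent and nonnegative, and their means $\mu_w$ sum to one. With $\Xi_y:=\sum_w\xi_w$, we have

$$I(Y;Z)=\sum_yP_Y(y)\,\mathbb E[\Xi_y\log\Xi_y].$$

Conditioning on $\xi_w$ and applying Jensen's inequality to the other summands gives

$$\mathbb E[\Xi_y\log\Xi_y]\le\sum_w\mathbb E[\xi_w\log(1+\xi_w-\mu_w)],\tag{8}$$

where an integrand is zero when $\xi_w=0$.

Drop the index $w$ and put $\eta:=\min\{\xi,\tau\}$, so that $\mathbb E\eta\le\min\{\mu,\tau\}$. For $\xi>0$,

$$\log(1+\xi-\mu)\le\eta-\mathbb E\eta+\log(1+(\xi-\tau)_+).\tag{9}$$

If $\xi\le\tau$, this follows from $\log(1+t)\le t$. If $\xi>\tau$, first use $1+\xi-\mu\le(1+\tau-\mathbb E\eta)(1+\xi-\tau)$.

Next, let $(\xi',\eta')$ be an independent copy of $(\xi,\eta)$. We claim that

$$(\xi-\xi')(\eta-\eta')\le4\tau\big(\sqrt\xi-\sqrt{\xi'}\big)^2 .$$

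By symmetry assume $a:=\sqrt\xi\ge b:=\sqrt{\xi'}$, and put $s:=\sqrt\tau$. If $a\le s$, the left side is $(a+b)^2(a-b)^2\le4s^2(a-b)^2$. If $b\ge s$, it is zero. If $b<s<a$, then $(a+b)(s-b)\le(a-b)(s+b)$, so the left side is at most $(a-b)^2(s+b)^2\le4s^2(a-b)^2$. Taking expectations in the claim yields

$$\mathbb E[\xi(\eta-\mathbb E\eta)]\le4\tau\,\mathsf{var}\big(\sqrt\xi\big).\tag{10}$$

Combine (8)–(10), multiply by $P_Y(y)$, and sum over $y$. The logarithmic terms give the first term of (7). The variance terms give the second, because $P_Y(y)\,\mathsf{var}(\sqrt{\xi_w})=P_W(w)\,\mathsf{var}(\phi_X(y)\,|\,W=w)$. ∎

The second lemma produces cells that respect prescribed size limits.

**Lemma 3.** *Let the alphabet of $V$ be partitioned into classes, and let $\theta$ be a positive function on it. Put $\Gamma:=\sum_C\max_{v\in C}\theta(v)$, where the sum is over the classes. There is a channel $P_{W|V}$ such that $W$ determines the class of $V$, $P_W(W)\le\theta(V)$ almost surely, and*
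$$H(W)\le\mathbb E\log\frac1{\theta(V)}+\log(1+\Gamma).$$

*Proof.* Fix a class $C$ of probability $p$. Represent its letters by consecutive half-open subintervals of $[0,p)$, of lengths $P_V(v)$, in order of nonincreasing $\theta$. Then $\theta$ becomes a nonincreasing, right-continuous step function on $[0,p)$.

Starting from $t_0=0$, cut $[0,p)$ into cells $[t_j,t_{j+1})$. Choose each cell as long as possible, subject to its length being at most the value of $\theta$ at each of its points. Every cell except the last has length at least $\min\theta$, so the process terminates.

If $t_{j+1}<p$, then $\theta(t_{j+1})\le t_{j+1}-t_j$, since otherwise the cell could be extended. Hence, on each cell after the first, $\theta$ is at most the length of the preceding cell. The maxima of $\theta$ over the cells of $C$ therefore sum to at most $p+\max_C\theta$.

Do this for every class. Let $W$ be the cell containing a uniform point of the interval of $V$. Then $P_W(w)$ is the length of $w$, so $P_W(W)\le\theta(V)$. Moreover,

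$$\mathbb E\frac{\theta(V)}{P_W(W)}=\sum_w\mathbb E[\theta(V)|W=w]\le1+\Gamma .$$

Jensen's inequality gives $\mathbb E\log\frac{\theta(V)}{P_W(W)}\le\log(1+\Gamma)$, which is the entropy bound. ∎

For $Y-X-T$, define

$$\Lambda:=\log\frac{P_{Y|X}(Y|X)}{P_{Y|T}(Y|T)} .$$

Direct summation gives $\mathbb E\Lambda=I(X;Y|T)$ and $\mathbb Ee^{-\Lambda}\le1$.

**Lemma 4.** *Let $V=(X,J)$, where $J$ is a function of $(X,T)$, and put $\sigma(v):=D_{\mathsf{KL}}(P_{T|V=v}\|P_T)$. For every convex nondecreasing $G$,*
$$\mathbb E\,G\big(\imath(X;Y)-\sigma(V)\big)\le\mathbb E\,G(\Lambda).$$

*Proof.* We have $Y-V-T$. Fix $v=(x,j)$ and $y$ of positive joint probability. Since $\Lambda=\imath(X;Y)-\log\frac{P_{T|Y}(T|Y)}{P_T(T)}$,

$$\mathbb E[\Lambda\,|\,V=v,Y=y]=\imath(x;y)-\sigma(v)+D_{\mathsf{KL}}(P_{T|V=v}\|P_{T|Y=y})\ge\imath(x;y)-\sigma(v).$$

Now use the monotonicity of $G$ and the conditional Jensen inequality. ∎

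*Proof of Theorem 1.* A bound $I(X;Z)\ge H(X|T)-c$ is equivalent to $H(X|Z)\le I(X;T)+c$. In both parts, $W$ is generated from $V$ with fresh randomness, so $Y-X-W$ and Lemma 2 applies.

*Part (b).* Take $V=X$, a single class, and $\theta=e^{-\sigma}$. Then $\Gamma\le1$, and Lemma 3 gives $H(W)\le I(X;T)+\log2$. Lemma 2 with $\tau=0$, followed by Lemma 4, gives

$$I(Y;Z)\le\mathbb E\log(1+e^\Lambda)=\mathbb E\Lambda+\mathbb E\log(1+e^{-\Lambda})\le I(X;Y|T)+\log2 .$$

*Part (a).* We proceed in four steps.

*Step 1: Scales.* Put $\psi_t:=\big(\sqrt{P_{Y|T}(y|t)}\big)_{y\in\mathcal Y}$ and

$$\Delta:=\mathbb E\|\phi_X-\psi_T\|^2=2-2\,\mathbb Ee^{-\Lambda/2}.\tag{11}$$

Let $J:=\lfloor\|\phi_X-\psi_T\|^2/\Delta\rfloor$, with $J:=0$ if $\Delta=0$. Then

$$\mathbb EJ\le1,\qquad\|\phi_X-\psi_T\|^2\le(J+1)\Delta\quad\text{almost surely}.\tag{12}$$

Comparison with the distribution $(2^{-j-1})_{j\ge0}$ gives $H(J)\le\mathbb E[J+1]\log 2\le\log4$. With $V=(X,J)$, it follows that

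$$\mathbb E\sigma(V)=I(V;T)\le I(X;T)+\log4.\tag{13}$$

*Step 2: Classes.* Let $B_v$ be the support of $P_{T|V=v}$. Jensen's inequality gives $e^{-\sigma(v)}\le P_T(B_v)$.

For each $j$ separately, scan the letters $v=(x,j)$ in order of nondecreasing $\sigma$. Declare $v$ a *center* if $B_v$ is disjoint from the supports of all earlier centers at this $j$. Otherwise, assign $v$ to an earlier center at this $j$ whose support meets $B_v$. A class consists of a center and the letters assigned to it.

Each center minimizes $\sigma$ in its class. Disjointness of the supports gives, for each $j$,

$$\sum_{\text{centers }(x',j)}e^{-\sigma(x',j)}\le1.\tag{14}$$

If $(x,j)$ has center $(x',j)$, their supports share a letter $t$. By (12) and the triangle inequality through $\psi_t$,

$$\|\phi_x-\phi_{x'}\|^2\le4(j+1)\Delta.\tag{15}$$

*Step 3: Cells.* Apply Lemma 3 to these classes, with

$$\theta(x,j):=\tfrac1{40}\big(\tfrac34\big)^je^{-\sigma(x,j)} .$$

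By (14), $\Gamma\le\frac1{40}\sum_{j\ge0}(\frac34)^j=\frac1{10}$. By (12) and (13),

$$H(W)\le I(X;T)+\log\big(4\cdot40\cdot\tfrac43\cdot\tfrac{11}{10}\big)=I(X;T)+\log\tfrac{704}{3}<I(X;T)+8\log2.$$

The table $Z$ of Lemma 2 therefore satisfies the required bound on $H(X|Z)$. Since $W$ determines the center of $V$, inequality (15) also gives

$$\mathbb E\big\|\phi_X-\mathbb E[\phi_X|W]\big\|^2\le4\Delta\,\mathbb E[J+1]\le8\Delta.\tag{16}$$

*Step 4: Leakage.* Take $\tau=\frac1{32}$ and

$$G(\lambda):=\log\Big(1+\big(\tfrac{e^\lambda}{40}-\tfrac1{32}\big)_+\Big)=\max\Big\{0,\ \log\big(\tfrac{31}{32}+\tfrac{e^\lambda}{40}\big)\Big\}.$$

This function is convex and nondecreasing. Since $P_W(W)\le e^{-\sigma(V)}/40$, inequalities (7) and (16) and Lemma 4 give

$$I(Y;Z)\le\mathbb EG(\Lambda)+\Delta.\tag{17}$$

We claim that

$$G(\lambda)\le\lambda-2+2e^{-\lambda/2}\qquad\text{for all }\lambda\in\mathbb R.\tag{18}$$

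With $z=e^{-\lambda/2}$, this reads

$$\max\big\{z^2,\ \tfrac{31}{32}z^2+\tfrac1{40}\big\}\le e^{2z-2}.$$

The bound on the first entry is $z\le e^{z-1}$. For $z\ge1$, the second entry is smaller than the first. For $0<z<1$, put $d=1-z$. Taylor's formula gives

$$e^{-2d}-1+2d=4d^2\int_0^1(1-t)e^{-2dt}\,\mathrm dt\ \ge\ 4d^2\int_0^1(1-t)e^{-2t}\,\mathrm dt=(1+e^{-2})d^2 .$$

Since $e^2<8$, we obtain $e^{2z-2}\ge z^2+(1-z)^2/8$. The Cauchy–Schwarz inequality gives $z^2/32+(1-z)^2/8\ge1/40$, and (18) follows.

By (11) and (18), $\mathbb EG(\Lambda)\le I(X;Y|T)-\Delta$. Substituting in (17) proves part (a).

Finally, (2) and (3) follow by taking a $T$ that attains $\mathsf{IB}(R)$. ∎

*Proof of Corollary 1.* Let $\mathcal F$ be the set of probability measures $\nu$ on $\mathcal P(\mathcal X)$ with barycenter $P_X$ and $\int H(Q)\,\nu(\mathrm dQ)\le I(X;T)+8\log2$. This set is nonempty, convex and weakly compact. Each $\nu\in\mathcal F$ defines a variable $Z\sim\nu$ with $P_{X|Z=Q}=Q$. For each channel $P_{Y|X}$, the function

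$$F_Y(\nu):=I(Y;Z)+I(Y;T)-I(Y;X)$$

is affine and continuous on $\mathcal F$.

Suppose that, for some channels with outputs $Y_1,\dots,Y_k$, no $\nu\in\mathcal F$ makes every $F_{Y_j}$ nonpositive. Separating the image of $\mathcal F$ in $\mathbb R^k$ from $(-\infty,0]^k$ gives a probability vector $\lambda$ with $\sum_j\lambda_jF_{Y_j}>0$ on $\mathcal F$. This sum equals $F_Y$ for $Y=(N,Y_N)$, where $N\sim\lambda$ is an independent index. That contradicts Theorem 1(a). By compactness, a single $\nu$ satisfies $F_Y(\nu)\le0$ for all $Y$. This proves (4) for $\alpha=1$.

For $s>0$, let $Y_s$ equal $Y$ with probability $1/(1+s)$, and an independent draw from $P_Y$ otherwise. Then $I(Y_s;\cdot)=I_{k_s}(Y;\cdot)$, where

$$k_s(t):=\frac{t+s}{1+s}\log\frac{t+s}{1+s}-\frac{t-1}{1+s}\ge0,\qquad k_s''(t)=\frac1{(1+s)(t+s)} .$$

Thus (4) holds with $k_s$ in place of $f_\alpha$.

For $1<\alpha<2$, the integral $\int_0^\infty s^{\alpha-2}(t+s)^{-1}\mathrm ds$ is a positive constant times $t^{\alpha-2}$. Since $k_s(1)=k_s'(1)=0$, Taylor's formula and Tonelli's theorem show that $f_\alpha(t)-f_\alpha'(1)(t-1)$ is a positive multiple of $\int_0^\infty s^{\alpha-2}(1+s)k_s(t)\,\mathrm ds$. Integrating in $s$ proves (4), and the case $\alpha=2$ follows by continuity.

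For (5), assume $\mathbb Eg(X)=0$. Take a binary $Y$ with $P_{Y|X}(1|x)=\frac12+\varepsilon g(x)$ for small $\varepsilon>0$. Then $I_{f_2}(Y;T)=4\varepsilon^2\mathsf{var}(\mathbb E[g(X)|T])$, and likewise for $Z$ and $X$. Apply (4) and the law of total variance. ∎

## Appendix B: Proofs from Section III

*Proof of Lemma 1.* If $Y-X-T$, then $S$ is independent of $(X,T)$. Hence

$$I(Y;T)=\sum_A\Pr(S=A)\,I(X_A;T).$$

Put $R_j:=I(X_j;T|X_1,\dots,X_{j-1})\in[0,L]$, so that $\sum_jR_j=I(X;T)$. Since the coordinates are independent,

$$I(X_A;T)=\sum_{j\in A}I\big(X_j;T,X_{A\cap[j-1]}\big)\le\sum_{j\in A}R_j .$$

Thus $I(Y;T)\le\sum_jp_jR_j$. For a given value of $\sum_jR_j$, this bound is largest when the coordinates are filled in order. The choices $T=(X_1,\dots,X_k)$ attain it at the breakpoints, and convexity of $\mathcal M$ gives the intermediate points.

For the lower boundary, let $r=I(X;T)$. The chain rule gives $I(X_A;T)\ge r-(n-|A|)L$, so

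$$I(Y;T)\ge\mathbb E\big(r-(n-|S|)L\big)_+ .$$

The right side has slope $s_{n-k+1}$ on $[(k-1)L,kL]$.

To attain it at $r=kL$, let $T=MX$, where $M$ is the $k\times n$ Vandermonde matrix on $n$ distinct elements of $\mathbb F_q$. Any $d$ columns of $M$ have rank $\min\{k,d\}$. Therefore $I(X;T)=kL$ and

$$I(X_A;T)=H(T)-H(T|X_A)=(k-n+|A|)_+L .$$

Convexity again gives the intermediate points. ∎

*Proof of Proposition 1.* Admissibility gives $u(0)=\ell(0)=0$ and $u(h)=\ell(h)=m$. Together with convexity of the region, it also forces all slopes of $u$ and $\ell$ to lie in $[0,1]$. Let $p_1,\dots,p_n$ be the slopes of $u$ from left to right. Let $s_1,\dots,s_n$ be the slopes of $\ell$ from right to left. Both sequences are nonincreasing, and their sums are equal. Condition (6) at $a=kL$ reads

$$p_1+\dots+p_k\le s_1+\dots+s_k .$$

So $s$ majorizes $p$. By the theorems of Hardy–Littlewood–Pólya and Birkhoff [18, Chapter 2], a vector majorized by $s$ is a convex combination of permutations of $s$. Hence there is a random permutation $\pi$ with $\mathbb Es_{\pi(j)}=p_j$ for all $j$.

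Let $U$ be uniform on $[0,1]$ and independent of $\pi$. Put $S:=\{j:U<s_{\pi(j)}\}$. Then $\Pr(j\in S)=p_j$ and $\Pr(|S|\ge j)=s_j$, and Lemma 1 applies. ∎

The next two proofs use a polygonal approximation. For a bottom-heavy region $\mathcal K$ with corner $(h,m)$ and $n\ge2$, let $\mathcal K_n$ be the convex hull of $(0,0)$, $(h,m)$, and the points of $\mathcal K$ with abscissa $jh/n$, $0<j<n$.

The boundaries of $\mathcal K_n$ are linear between grid points and agree with those of $\mathcal K$ at interior grid points. Thus (6) holds at every grid point, and so $\mathcal K_n$ is bottom-heavy. It is admissible if $\mathcal K$ is. Also, $\mathcal K_n\to\mathcal K$. Indeed, move a point of $\mathcal K$ toward the horizontally farther endpoint of the chord. It reaches an interior grid abscissa within a fraction $2/n$ of the way.

*Proof of Theorem 2.* Suppose that $\mathcal N(P_k)\to\mathcal K$ and that the source entropies $H_k$ tend to infinity. Then $\mathcal K$ is a region with corner $(1,1)$. Given $(a,b)\in\mathcal K$, choose $(a_k,b_k)\in\mathcal N(P_k)$ converging to it. Theorem 1(a) provides $(a_k',b_k')\in\mathcal N(P_k)$ with

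$$a_k'\ge1-a_k-\frac{8\log2}{H_k},\qquad b_k'\le1-b_k .$$

A subsequential limit $(a',b')\in\mathcal K$ satisfies $a'\ge1-a$ and $b'\le1-b$. Moving this point toward the origin gives $\ell(1-a)\le1-b$. Hence $\mathcal K$ is bottom-heavy.

Conversely, let $\mathcal K$ be bottom-heavy with corner $(1,1)$. The boundaries of $\mathcal K_n$ have slopes in $[0,n]$. Choose a prime $q\ge n$ and put $L=\log q$. The image of $\mathcal K_n$ under $(a,b)\mapsto(nLa,Lb)$ has boundary slopes in $[0,1]$, so it is admissible. By Proposition 1, $\mathcal K_n=\mathcal N(P_{XY})$ for a source with $H(X)=nL$. Let $n\to\infty$. ∎

*Proof of Theorem 3.* *Part (a).* We first show that dilution approximately rescales $\mathcal M$. Given $(X,Y)$, let $B\sim\mathsf{Bernoulli}(\varepsilon)$ be independent of it. Set $(X',Y')=(X,Y)$ if $B=1$, and $(X',Y')=(\perp,\perp)$ otherwise, where $\perp$ is a new letter. For $Y'-X'-T$,

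$$\big(I(X';T),I(Y';T)\big)=I(B;T)\,(1,1)+\varepsilon\big(I(X;T|B=1),\,I(Y;T|B=1)\big).$$

The last pair ranges over all of $\mathcal M(P_{XY})$, and $0\le I(B;T)\le h_{\mathsf b}(\varepsilon)$. Thus $\mathcal M(P_{X'Y'})$ is within distance $h_{\mathsf b}(\varepsilon)$ of $\varepsilon\mathcal M(P_{XY})$.

Now let $\mathcal K$ be admissible and fix $n\ge 2$. For a large prime $q$, put $\varepsilon=h/(n\log q)$. Proposition 1 realizes $\varepsilon^{-1}\mathcal K_n$, and dilution then realizes $\mathcal K_n$ to within $h_{\mathsf b}(\varepsilon)$. Let $q\to\infty$ and then $n\to\infty$.

*Part (b).* Write $h=H(X)$ and $m=I(X;Y)$. Let $\mathcal K$ be the convex hull of $\mathcal M$ and the reflected points $(h-a,\,m-\mathsf{IB}(a))$, $a\in[0,h]$. These points satisfy (1), because that parallelogram is invariant under the reflection. They also lie on or below the chord. Hence $\mathcal K$ has upper boundary $\mathsf{IB}$ and is admissible.

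The sets on the right of the two claimed inclusions are convex. It therefore suffices to consider a reflected point $(r,b)\notin\mathcal M$, for which $b<\mathsf{PF}(r)$.

By (2), $\mathsf{PF}((r-8\log2)_+)\le b$. Continuity of $\mathsf{PF}$ gives an $r'\in[(r-8\log2)_+,r]$ with $\mathsf{PF}(r')=b$. This proves the second inclusion.

By (3), $\mathsf{PF}((r-\log2)_+)\le b+\log2$. Continuity gives an $r'\in[(r-\log2)_+,r]$ with $b\le\mathsf{PF}(r')\le b+\log2$. This proves the first. ∎
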